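# On uniform k-partitions of random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entries in each row of an $m\times k$ matrix are to be permuted so that the ranges of the $k$ columns differ as little as possible. We ask how small this difference is for a typical matrix. For independent entries uniform on $[0,1]$, with $m\to\infty$ and $2\le k\le m^c$ for a fixed $c$, we determine the optimum up to constant factors, in probability. Its order is $m^{-5/3+1/(3\lfloor k/2\rfloor+3)}$ for fixed $k$, and $m^{-763/270}$ for square matrices. For $k$ of order $m^\kappa$, the exponent is a piecewise linear function of $\kappa$ with infinitely many breakpoints, given by harmonic numbers. Under the same assumptions, a polynomial algorithm, whose degree depends on $c$, finds an exactly optimal partition with probability tending to one.

**Key words:** Partition, matrix permutation, range, probabilistic analysis, algorithms.

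## 1 Introduction

Let $W=[w_{ij}]$ be a real matrix with $m$ rows, $k$ columns and $n=mk$ entries. A *$k$-partition* of $W$ is obtained by permuting the entries within each row. The *range* of a column is its largest entry minus its smallest one. Problem $min(\delta,\Delta)$ asks for a $k$-partition in which the largest and smallest column ranges are as close as possible. If rows are facilities, columns are days and entries are processing times, the aim is to have the same spread of completion times every day.

This is one of the 32 problems of Dell'Olmo, Hansen, Pallottino and Storchi [3], and the only one whose complexity they left unclassified. We consider a different question: how uniform can the ranges of a *typical* matrix be made?

For sums, such questions are classical. When $k=2$, equalizing the column sums amounts to partitioning the numbers $|w_{i1}-w_{i2}|$. Karmarkar, Karp, Lueker and Odlyzko [8] showed that the median optimal difference for random number partitioning is exponentially small. Worst-case results on column sums can be found in [2, 4], and objectives built from ranges are studied in [5, 9]. We know of no probabilistic analysis of $min(\delta,\Delta)$.

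We take independent uniform entries, let $m\to\infty$, and assume $2\le k\le m^c$. The optimum then turns out to be governed by a bounded number of columns. Informally, the smallest column minimum is forced, while the $s$-th smallest can be chosen in only about $m^{1-1/s}$ ways. The same holds for the maxima, and multiplying these numbers produces harmonic numbers in the exponent. Once the first few columns have nearly equal ranges, the others can be fitted at no cost. This gives both the order of the optimum and a polynomial algorithm that attains the optimum with high probability.

Our probabilistic tools are the standard first and second moment methods [6]. Treating a few scarce elements before all the others is a familiar idea from random graphs, for example in the search for Hamilton cycles [1].

Section 2 fixes the notation and summarizes the results. Section 3 proves the lower bound, and Section 4 constructs good partitions. The order of the optimum is obtained in Section 5 and the algorithm in Section 6. Section 7 lists the cases not covered.

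## 2 Notation and problem definition

Let $l_j$ and $u_j$ be the minimum and maximum of column $j$ of a $k$-partition, and let $\delta_j=u_j-l_j$. We study
$$z=\min\{\max_j\delta_j-\min_j\delta_j\},$$
where the outer minimum is over all $k$-partitions of $W$.

Throughout, $c\ge1$ is fixed, $m$ is large, $2\le k\le m^c$, and the entries are independent and uniform on $[0,1]$. They are almost surely distinct, so we identify an entry with its value. All estimates are uniform in $k$. Implied constants depend only on $c$ and on the indicated subscripts. We write *whp* for "with probability tending to one as $m\to\infty$".

Let $H_r=1+1/2+\dots+1/r$, and put
$$h=\lfloor k/2\rfloor+1,\qquad \tau=m^{-1/h},\qquad x_s=m^{-1/s}/k,$$
$$\varepsilon_r=\frac1{nm}\left(\frac{m^{2H_r-1}}{n\tau}\right)^{1/(2r-1)},\qquad \varepsilon^*=\max_{r\ge1}\varepsilon_r. \tag{1}$$
Since $n^2x_s=nm^{1-1/s}$, for every $\varepsilon>0$ we have
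$$\frac{\tau}{\varepsilon}\prod_{s=1}^r(\varepsilon n^2x_s)^2=\left(\frac{\varepsilon}{\varepsilon_r}\right)^{2r-1}. \tag{2}$$

We shall prove that $z$ has order $\varepsilon^*$. Table 1 gives some cases, together with an index $r$ for which $\varepsilon_r$ has this order.

**Table 1: order of the optimal value**

| $k$ | $2,3$ | $4,5$ | $6,7$ | $\lfloor\sqrt m\rfloor$ | $m$ |
|---|---|---|---|---|---|
| $r$ | 1 | 2 | 2 | 4 | 5 |
| $z$ | $m^{-3/2}$ | $m^{-14/9}$ | $m^{-19/12}$ | $m^{-95/42}$ | $m^{-763/270}$ |

**Lemma 1:** There are $\gamma\in(0,1/8]$ and an integer $S\ge2/\gamma$, depending only on $c$, such that
$$m^{4\gamma}\le nm\varepsilon^*\le m^{1/2} \tag{3}$$
and $\varepsilon^*=O(\varepsilon_r)$ for some $r\le\min\{S,k/2\}$.

**Proof:** Let $\lambda_r=nm\varepsilon_r$. We have $m^{1/2}\le n\tau\le m^{c+1}$ and $2H_r\le r+1$, so $\lambda_r\le m^{1/2}$. Choose $r_0$ with $2H_{r_0}\ge c+3$ and put $\gamma=1/(8r_0)$. Then $\lambda_{r_0}\ge m^{4\gamma}$.

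Choose $S\ge2/\gamma$ so that $2H_r/(2r-1)<4\gamma$ for all $r>S$. The maximum in (1) is then attained at some $r\le S$, which settles the case $k\ge2S$.

For bounded $k$, the quantity $\lambda_r$ has order $m^{(2H_r-2+1/h)/(2r-1)}$. This exponent is $1/h$ for $r=1$ and $(1+1/h)/3$ for $r=2$. For $r\ge3$ it is smaller than the latter value, because $6H_r\le2r+5$. So we may take $r=1$ for $k=2,3$, where $h=2$, and $r=2$ otherwise. □

We keep these $\gamma$, $S$ and $r$ from now on. Note that $\varepsilon^*\le m^{-1/2}/n$, while $x_1=1/n$ and $\tau\ge m^{-1/2}$.

We use three standard facts [6, 7].

- A nonnegative variable $Z$ satisfies $P(Z>0)\ge(EZ)^2/EZ^2$.
- A binomial variable $X$ of mean $\nu$ satisfies the Chernoff bounds $P(X\ge(1+\beta)\nu)\le e^{-\beta^2\nu/3}$ and $P(X\le(1-\beta)\nu)\le e^{-\beta^2\nu/2}$ for $0<\beta\le1$.
- If that mean $\nu$ is an integer, then $P(X\ge\nu)\ge1/2$.

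## 3 The lower bound

### 3.1 The envelope of the sorted rows

Let $w_{i(1)}<\dots<w_{i(k)}$ be the entries of row $i$, and define
$$a_j=\min_i w_{i(j)},\qquad b_j=1-\max_i w_{i(j)},\qquad T=\min_j(a_j+b_j).$$
The $a_j$ increase and the $b_j$ decrease. *Reflection* means replacing $w$ by $1-w$ and $j$ by $k+1-j$. It exchanges $a_j$ with $b_{k+1-j}$.

The next lemma includes the observation of [3] that sorting every row minimizes the largest range.

**Lemma 2:** In every $k$-partition, at least $j$ columns have $l\le a_j$, and at least $k+1-j$ columns have $1-u\le b_j$. Some column has range at least $1-T$. Moreover,
$$\min\{a_h,b_{k+1-h}\}\le T\le a_h+b_{k+1-h}.$$

**Proof:** The row attaining $a_j$ has $j$ entries not exceeding $a_j$, and they lie in different columns. The statement on $b_j$ follows by reflection. These two sets of columns intersect, and a common column has range at least $1-a_j-b_j$.

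Every $j$ satisfies $j\ge h$ or $j\le k+1-h$, which gives the lower bound on $T$. For the upper bound, take $j=h$ and use $h\ge k+1-h$. □

For $K\ge6$, let $\mathcal E_K$ be the event that the following inequalities and their reflections hold:
$$a_j\ge jx_j/K\quad(j\le k),\qquad a_s\le Kx_s\quad(s\le\min\{S,k\}),\qquad a_h\le K\tau.$$
Since $hx_h\ge\tau/2$, on this event
$$\frac{\tau}{2K}\le\min\{a_h,b_{k+1-h}\}\le T\le2K\tau. \tag{4}$$

**Lemma 3:** For every $\rho>0$ there is a $K$ such that $P(\mathcal E_K)\ge1-\rho$ for large $m$. The inequalities $a_j\ge jx_j/K$ hold simultaneously with probability $1-O(1/K)$, even if $K$ depends on $m$.

**Proof:** Let $F_j(x)=P(w_{i(j)}\le x)$ be the probability that a binomial variable with parameters $k,x$ is at least $j$. Then
$$F_j(x)\le(ekx/j)^j. \tag{5}$$
A union bound shows that some $a_j<jx_j/K$ with probability at most $\sum_{j\ge1}(e/K)^j=O(1/K)$.

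For $s\le k$, split a row into $s$ blocks of at least $k/(2s)$ entries. If $K\le m^{1/s}$, each block contains an entry below $Kx_s$ with probability at least $Km^{-1/s}/(4s)$. Hence
$$F_s(Kx_s)\ge\frac1m\left(\frac K{4s}\right)^s, \tag{6}$$
and $P(a_s>Kx_s)\le\exp(-(K/4s)^s)$.

Finally, if $K\tau\le1$, the first $h$ entries of a row are all below $K\tau$ with probability $K^h/m$. Thus $P(a_h>K\tau)\le e^{-K}$. □

### 3.2 Counting the extreme columns

A *pair* $(p,q)$ consists of two entries $p<q$. Its *length* is $q-p$ and its *depth* is $\min\{p,1-q\}$. The *extreme pair* of column $j$ is $(l_j,u_j)$.

A *$(K,\varepsilon)$-sketch* is a sequence of $2r$ pairs, on $4r$ distinct entries, such that:

- pairs $2s-1$ and $2s$ have depth at most $2Kx_s$, for $s=1,\dots,r$;
- the first length is at least $1-3K\tau$;
- every other length is within $\varepsilon$ of the first.

**Lemma 4:** The expected number of $(K,\varepsilon)$-sketches is $O_K((\varepsilon/\varepsilon^*)^{2r-1})$. The bound is multiplied by $\beta$ if the first length must also lie in an interval of length $\beta\tau$. This interval may depend on the rows that do not meet the sketch.

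**Proof:** Two given entries, in a given order, form a pair of depth at most $x$ and length in a given interval $I$ with probability at most $2x|I|$. Fix the positions of the $4r$ entries and expose the pairs in turn. The expectation is at most
$$n^{4r}\cdot3K\tau\cdot(2\varepsilon)^{2r-1}\prod_{s=1}^r(4Kx_s)^2,$$
and (2) and Lemma 1 apply. For the second statement, first condition on the other rows, and replace $3K\tau$ by $\beta\tau$. □

**Lemma 5:** Suppose that $\mathcal E_K$ holds and that the ranges of a $k$-partition differ by at most $\varepsilon\le1/n$. Then they are all at least $1-3K\tau$, and the extreme pairs contain a $(K,\varepsilon)$-sketch.

**Proof:** The first statement follows from Lemma 2 and (4).

Let $s\le r$. By Lemma 2, there are $s$ columns with $l\le Kx_s$ and $s$ columns with $1-u\le Kx_s$. If these sets are disjoint, then $2s$ extreme pairs have depth at most $Kx_s$. Otherwise some range is at least $1-2Kx_s$. In that case all $k\ge2s$ extreme pairs have depth at most $Kx_s+\varepsilon/2\le2Kx_s$.

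In either case, the $2r$ extreme pairs of least depth, in increasing order of depth, form a sketch. □

Lemmas 4 and 5 give, for $0<\beta\le1$,
$$P(z\le\beta\varepsilon^*)\le1-P(\mathcal E_K)+O_K(\beta). \tag{7}$$

## 4 Partitions obtained by completing a core

The *level* of an index $j$ is $s(j)=\min\{j,k+1-j\}$. The index is *low* if $s(j)=j$, and *high* otherwise. The *core indices* are those of level at most $S$.

Consider a window $I=[1-t,1-t+\varepsilon]\subseteq[0,1]$. An *$I$-core* is a family of pairs $(p_j,q_j)$ on distinct entries, one for each core index, with all lengths in $I$ and with
$$p_j\le a_j\ \text{ for low }j,\qquad 1-q_j\le b_j\ \text{ for high }j.$$
On $\mathcal E_K$, if $t\le3K\tau$, the pairs of level at most $r$ form a $(K,\varepsilon)$-sketch.

### 4.1 Finding a core

**Lemma 6:** Let $J,I,I'$ be intervals, where $I,I'$ have length $\varepsilon$ and are equal or disjoint, and where $J$, $J+I$ and $J+I'$ lie in $[0,1]$. Take two disjoint sets of $N$ independent uniform entries. Let $X(I)$ count the choices of $p$ from the first set and $q$ from the second with $p\in J$ and $q-p\in I$. Then $EX(I)=\mu=N^2|J|\varepsilon$ and
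$$E[X(I)X(I')]\le\mu^2\left(1+\frac2{N|J|}\right)+\mu\,\mathbf 1_{I=I'}.$$
If the first set is replaced by the single number $0\in J$, the same holds with $\mu=N\varepsilon$ and without the term $2/(N|J|)$.

**Proof:** The mean is immediate. In the second moment, two choices with no common entry contribute at most $\mu^2$ in total. Those sharing only $p$ contribute at most $N^3|J|\varepsilon^2=\mu^2/(N|J|)$, and so do those sharing only $q$. Identical choices contribute $\mu\mathbf 1_{I=I'}$. In the last statement, choices with different $q$ are independent. □

**Lemma 7:** Fix $K$ and $A\ge1$. With probability at least $P(\mathcal E_K)-O_K(1/A)-o(1)$, the event $\mathcal E_K$ holds and there is an $I$-core with
$$\varepsilon=A\varepsilon^*,\qquad \frac{\tau}{16K}\le t\le\frac{\tau}{4K}.$$

**Proof:** Put $\theta=1/(16K)$ and $\varepsilon=A\varepsilon^*$. Condition on the positions and values of the smallest and largest entries, and rescale so that they become $0$ and $1$. The other entries are then independent and uniform.

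Give each core index two private sets of $N=\lfloor(n-2)/(4S)\rfloor$ of these entries. Choose $D=\lfloor\theta\tau/\varepsilon\rfloor$ disjoint half-open intervals $I$ of length $\varepsilon$ in $[1-3\theta\tau,1-2\theta\tau]$.

For a low core index $j>1$, define $X_j(I)$ as in Lemma 6 with $J=[0,\theta x_j]$. This is allowed because $x_j\le\tau$, and we have $N|J|\to\infty$. For $j=1$, use the single number $0$. For high indices, use reflection. The counts for different $j$ are independent, and their means satisfy $\mu_j=\Omega_K(\varepsilon n^2x_{s(j)})$.

Let $Z=\sum_I\prod_jX_j(I)$. Separating equal from different intervals in Lemma 6, we obtain
$$\frac{EZ^2}{(EZ)^2}\le1+o(1)+\frac1D\prod_j\left(2+\frac1{\mu_j}\right).$$
Each level occurs at most twice, so the reciprocal of the last term is
$$\Omega_K\left(\frac\tau\varepsilon\prod_{s=1}^S\min\{1,\varepsilon n^2x_s\}^2\right).$$
The $x_s$ increase. By (2), the expression in parentheses therefore equals either $\tau/\varepsilon$ or $(\varepsilon/\varepsilon_{r'})^{2r'-1}$ for some $r'\le S$. For large $m$ it is at least $A$. Thus $P(Z>0)\ge1-O_K(1/A)-o(1)$.

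Suppose that $Z>0$ and that $\mathcal E_K$ holds, and undo the rescaling. The smallest and largest entries are within $K/n$ of $0$ and $1$. The lengths of the pairs found therefore lie in a window of length $\varepsilon$ with $\theta\tau\le t\le4\theta\tau$. We have $p_1=a_1$, and for low $j>1$,
$$p_j\le K/n+\theta x_j\le x_j/K\le a_j.$$
The high indices are symmetric. □

### 4.2 Safe entries and crowded rows

Placing a prescribed entry in a prescribed column displaces other entries of its row. We now show that most rows tolerate this. Put
$$\Lambda=\lceil\ln m\rceil,\qquad\eta=1/\Lambda,\qquad G=\Lambda^5,$$
and define $y_j$ by $F_j(y_j)=\Lambda^2/m$. By (5), the inequality $F_j(j/k)\ge1/2$, and (6),
$$jx_j/e\le y_j\le j/k,\qquad y_S\le\Lambda^2x_S\quad\text{if }k\ge S. \tag{8}$$
Comparing two consecutive binomial probabilities, and using $k\le j(k-j+1)$, we get for $j\ge2$
$$F_{j-1}(y_j)\le F_j(y_j)\left(1+\frac j{(k-j+1)y_j}\right)\le4j\Lambda^2m^{1/j-1}. \tag{9}$$

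A set of entries *crowds* $j$ if at least $j-1$ of them are below $y_j$, or at least $j-1$ are above $1-y_j$. We use this notion in three definitions.

- An entry is *safe* if the other entries of its row crowd no $j$ with $2\le j\le\min\{G,k\}$.
- A row is *crowded* if it crowds some $j$ with $S<j\le\min\{G,k\}$.
- A core is *clean* if its entries are safe and lie in different rows.

By (9), a given entry is unsafe with probability at most $m^{-1/2+o(1)}$, independently of its own value.

**Lemma 8:** Fix $K$ and $A$. Whp, either $\mathcal E_K$ fails or every $I$-core with $\varepsilon\le A\varepsilon^*$ and $t\le3K\tau$ is clean.

**Proof:** The expected number of $(K,A\varepsilon^*)$-sketches is $O_{K,A}(1)$. In the calculation of Lemma 4, add a further pair of depth at most $Kx_S$ and length within $A\varepsilon^*$ of the first. By (3), this multiplies the bound by
$$O_{K,A}(\varepsilon^*n^2x_S)=O_{K,A}(m^{1/2-1/S}).$$

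If two entries of the core share a row, they belong to its sketch together with at most two further pairs. Only a fraction $O(1/m)$ of the choices of positions repeat a row. The expected number of these structures is therefore $O_{K,A}(m^{-2/S})$.

Otherwise, an unsafe entry belongs to the sketch together with at most one further pair, with all entries in different rows. Safety is then independent of the values of these entries. The expected number of these structures is at most $m^{1/2-1/S}\,m^{-1/2+o(1)}=o(1)$. □

**Lemma 9:** Whp the following properties and their reflections hold.

(a) $a_j\ge\eta jx_j$ for all $j$, and consequently $T\ge\eta\tau/2$.

(b) For each $j$, more than $4S$ rows have $w_{i(j)}\le y_j$.

(c) $w_{i(j-\lceil j/G\rceil)}\ge(1-\eta)j/k$ for every row $i$ and every $j$ with $G<j\le k$.

(d) At most $m^{\gamma/2}$ rows are crowded.

(e) Let $J,I$ be any intervals such that $|J|=m^{-\gamma}/k$, $|I|\ge\eta\varepsilon^*$, and $J$, $I$, $J+I$ lie in $[0,1]$. Then there are at least $m^\gamma/5$ pairs $(p,q)$ with $p\in J$ and length in $I$, all of whose entries lie in different rows.

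**Proof:** Property (a) follows from Lemma 3 with $K=\Lambda$ and from Lemma 2.

In (b), the number of rows is binomial with mean $\Lambda^2$. The failure probability for each $j$ is at most $e^{-\Lambda^2/8}$, and a union bound applies.

In (c), the number of entries of the row below $(1-\eta)j/k$ has mean $\nu=(1-\eta)j$, while $j-\lceil j/G\rceil\ge(1+\eta/2)\nu$. The failure probability for each $i,j$ is at most $e^{-\Lambda^3/24}$, and again a union bound applies.

By (9), the expected number of crowded rows is at most $m^{1/(S+1)+o(1)}$. Since $1/S\le\gamma/2$, Markov's inequality gives (d).

For (e), it suffices to treat open intervals $J$ and $I$ taken from grids of meshes $m^{-\gamma}/(2k)$ and $\eta\varepsilon^*/2$. There are polynomially many choices. Form $2\lfloor m^\gamma\rfloor$ disjoint groups of rows, each supplying $N\ge nm^{-\gamma}/3$ entries, and apply Lemma 6 to the groups two at a time. By (3),
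$$\mu\ge\frac{\eta\,nm\varepsilon^*m^{-3\gamma}}{36}\ge\frac{\eta m^\gamma}{36}\to\infty,\qquad N|J|\ge\frac{m^{1-2\gamma}}6\to\infty.$$
Each of these $\lfloor m^\gamma\rfloor$ independent trials thus yields a pair with probability at least $1/2$. Fewer than $m^\gamma/5$ succeed with probability $e^{-\Omega(m^\gamma)}$, which suffices for the union bound. □

### 4.3 Filling all the columns

Given a core, let $a'_j,b'_j,T'$ be defined as $a_j,b_j,T$, using only the rows that do not meet it. The next lemma is deterministic.

**Lemma 10:** Suppose that the properties of Lemma 9 hold, and that we are given a clean $I$-core with $\eta\varepsilon^*\le\varepsilon\le\Lambda\varepsilon^*$. Suppose also that either

(i) $k\le2S$ and $t\le\min\{a_h,b_{k+1-h}\}$, or

(ii) $k>2S$ and $\eta\tau\le t\le(1-3\eta)T'$.

Then a $k$-partition with all ranges in $I$ can be constructed in polynomial time.

**Proof:** The core meets at most $4S$ rows. By (a) and (b),
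$$a_j\le a'_j\le y_j,\qquad T'\ge T\ge\eta\tau/2.$$
In case (ii) we also have $h\ge S+1$, so $\tau\ge m^{-1/(S+1)}$.

We shall give every index $j$ a pair of length in $I$ such that
$$p_j\le a'_j,\qquad1-q_j\le b'_j. \tag{10}$$
In case (ii) we require in addition
$$p_j\le(1-\eta)a'_j\ \text{ if }j>S,\qquad1-q_j\le(1-\eta)b'_j\ \text{ if }j\le k-S. \tag{11}$$

*The core indices.* For a low core index $j$, we have $p_j\le a_j\le a'_j$ and $1-q_j\le t$. In case (i), $j\le k+1-h$ gives $t\le b_j\le b'_j$. In case (ii), (8) gives
$$a'_j\le y_S\le\Lambda^2m^{-1/S}\le\eta T'.$$
Hence $(1-\eta)b'_j\ge(1-\eta)^2T'\ge t$. High indices are treated in the same way, using $j\ge h$ in case (i).

*The other indices.* These exist only in case (ii). Treat them in order of nondecreasing level. For index $j$, choose any pair of unused entries, in two different rows, that has length in $I$ and satisfies (11). The following rows are excluded:

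- rows that meet the core;
- crowded rows;
- rows already used for an index $j'$ with $|j-j'|<G$.

We show that such a pair always exists. Let $s=s(j)>S$ and
$$V=\big[\max\{0,\,t-(1-\eta)b'_j\},\ \min\{t-\varepsilon,\,(1-\eta)a'_j\}\big].$$
Then $V+I\subseteq[0,1]$, and any pair with $p\in V$ and length in $I$ satisfies (11). The length of $V$ is the least of the four numbers
$$t-\varepsilon,\qquad(1-\eta)a'_j,\qquad(1-\eta)b'_j-\varepsilon,\qquad(1-\eta)(a'_j+b'_j)-t.$$
By (a), both $a'_j$ and $b'_j$ are at least $\eta sm^{-1/S}/k$. Also $t\ge\eta\tau$, the fourth number is at least $2\eta T'\ge\eta^2\tau$, and $\varepsilon\le\Lambda m^{-1/2}/n$. Consequently
$$|V|\ge\tfrac12\eta^2sm^{-1/S}/k\ge13s\,m^{-\gamma}/k.$$

Take $13s$ disjoint half-open intervals $J\subseteq V$ of length $m^{-\gamma}/k>\varepsilon$. An entry lies in at most one of the $J$ and in at most two of the $J+I$. At most $4s$ entries have been used. So for some $J$, neither $J$ nor $J+I$ contains a used entry.

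Property (e) supplies $m^\gamma/5$ pairs for this $J$. At most $4S+m^{\gamma/2}+4G$ rows are excluded, and each eliminates at most one of these pairs. A suitable pair remains.

*The rows.* Put $p_j$ and $q_j$ in column $j$, for every $j$, and call these entries *forced*. In each row, put the other entries in the free columns in increasing order.

Let $v$ be an unforced entry of row $i$, placed in column $j$. Let $f$ be the number of forced entries of this row in earlier columns. Then $v$ is the $(j-f)$-th smallest unforced entry of the row, so $v\ge w_{i(j-f)}$. By construction, $f\le\lceil j/G\rceil$. We check that $v\ge p_j$ in every case.

1. If $j=1$, then $v\ge a_1\ge p_1$.
2. If $j>G$, we are in case (ii). By (c), (8) and (11), $v\ge(1-\eta)j/k\ge(1-\eta)a'_j\ge p_j$.
3. If $2\le j\le G$ and the row meets the core, it has exactly one forced entry, which is safe. Now $v$ is at least the $(j-1)$-th smallest of the other entries, so $v\ge y_j\ge a'_j\ge p_j$.
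4. If $2\le j\le G$, the row misses the core and $f=0$, then $v\ge a'_j\ge p_j$.
5. If $2\le j\le G$, the row misses the core and $f=1$, then $j>S$ and the row is not crowded. Hence $v\ge w_{i(j-1)}\ge y_j\ge a'_j\ge p_j$.

By reflection, $v\le q_j$. Thus $(p_j,q_j)$ is the extreme pair of column $j$, and its length lies in $I$. □

## 5 The optimal value

The two bounds can now be combined.

**Theorem 1:** For every $c\ge1$ and $\rho>0$ there are $A$ and $m_0$ with the following property. If $m\ge m_0$, $2\le k\le m^c$, and the entries are independent and uniform on $[0,1]$, then
$$P(\varepsilon^*/A\le z\le A\varepsilon^*)\ge1-\rho,$$
where $\varepsilon^*$ is given by (1).

**Proof:** Choose $K$ by Lemma 3 so that $\mathcal E_K$ fails with probability at most $\rho/4$. By (7), the probability that $z<\varepsilon^*/A$ is at most $\rho/4+O_K(1/A)$.

Except with probability $\rho/4+O_K(1/A)+o(1)$, the event $\mathcal E_K$ and the properties of Lemma 9 hold, and the core of Lemma 7 exists and is clean by Lemma 8. By (4), it satisfies
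$$\eta\tau\le t\le\tfrac12\min\{a_h,b_{k+1-h}\}\le T'/2.$$
Lemma 10 then gives $z\le A\varepsilon^*$. It remains to take $A$ large, and then $m$ large. □

**Corollary 1:** In the sense of Theorem 1, the following statements hold.

(i) For fixed $k\ge2$, the order of $z$ is $m^{-5/3+1/(3h)}$.

(ii) If $k=\Theta(m^\kappa)$ with $\kappa>0$ fixed, the order of $z$ is $m^{-\alpha(\kappa)}$, where
$$\alpha(\kappa)=2+\kappa-\max_{i\ge1}\frac{2H_i-2-\kappa}{2i-1}.$$
The breakpoints of $\alpha$ are the numbers $\kappa_i=2H_i-4+3/(i+1)$ for $i\ge3$, that is, $5/12,\ 23/30,\ 16/15,\dots$

**Proof:** Part (i) was computed in the proof of Lemma 1.

In (ii) we have $\tau\to1$, and the formula follows from (1). Let $e_i$ be the fraction being maximized. Since
$$(2i+1)e_{i+1}=(2i-1)e_i+\frac2{i+1},$$
we have $e_{i+1}>e_i$ exactly when $e_i<1/(i+1)$, that is, when $\kappa>\kappa_i$. The $\kappa_i$ increase strictly to infinity, and $\kappa_2=0$. Thus the maximum is attained at $i$ on $[\kappa_{i-1},\kappa_i]$, and the slopes on these intervals are all different. □

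For square matrices, $\kappa=1$ lies between $\kappa_4$ and $\kappa_5$. The exponent is therefore $3-(2H_5-3)/9=763/270$.

## 6 A polynomial procedure

An optimal partition whp contains a core to which Lemma 10 applies. We can therefore look for it by enumerating cores.

```
Procedure Core:
  begin
    best := W;
    if k ≤ 2S then
      for each family of k pairs on distinct entries do
        if some k-partition has these extreme pairs
          then keep it if it improves on best
    else
      for each window I whose ends are lengths of pairs do
        for each clean I-core do
          begin
            attempt the construction of Lemma 10;
            if it yields a k-partition then keep it if it improves on best
          end;
    return best
  end.
```

In the first branch, each pair must use two different rows. The test then consists of one bipartite matching problem per row, between the unforced entries and the free columns whose intervals contain them.

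In the second branch there are at most $n^4$ windows, and at most $n^{4S}$ cores for each. An entry is compared with $y_j$ by evaluating the polynomial $F_j$.

**Theorem 2:** For fixed $c\ge1$, Procedure *Core* uses $n^{O(1)}$ arithmetic operations and comparisons, with an exponent depending only on $c$. If $2\le k\le m^c$ and the entries are independent and uniform on $[0,1]$, it returns an optimal solution of $min(\delta,\Delta)$ with probability tending to one as $m\to\infty$.

**Proof:** The time bound has just been shown, and the first branch is always exact. Let $k>2S$ and fix $\rho>0$. Choose $K$ and $A$ so that, with probability at least $1-\rho$, the event $\mathcal E_K$ holds and $\varepsilon^*/A\le z\le A\varepsilon^*$. We work on this event and discard further events of probability $o(1)$.

Take an optimal partition, and let $I=[1-t,1-t+z]$ be the window spanned by its ranges. By Lemma 5, $t\le3K\tau$ and the extreme pairs contain a $(K,A\varepsilon^*)$-sketch. By Lemma 4 with $\beta=\eta$, whp no such sketch has first length above $1-\eta\tau$. Hence $t\ge\eta\tau$.

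Every range is now at most $1-\eta\tau+z<1-2Kx_S$. So no column has both $l\le a_S$ and $1-u\le b_{k+1-S}$. By Lemma 2, the $S$ columns with the smallest minima are thus different from the $S$ columns with the largest maxima, and their extreme pairs form an $I$-core. By Lemma 8, we may assume that it is clean.

It remains to show that $t\le(1-3\eta)T'$. Let $T^\circ$ be defined as $T$, using only the rows that miss the sketch formed by the first $r$ levels of this core. Then $T\le T^\circ\le T'$, and Lemma 2 gives $t\le T^\circ+z$.

If $t>(1-3\eta)T'$, then also $T^\circ<t+4\eta t$. The first length of the sketch would then lie within $O_K(\eta\tau)$ of $1-T^\circ$. This is an interval determined by the rows that miss the sketch. By Lemma 4, the expected number of such sketches is $O_{K,A}(\eta)=o(1)$.

Thus Lemmas 9 and 10 apply to this core, and the procedure finds a partition with all ranges in $I$. Since $|I|=z$, that partition is optimal. The failure probability is at most $\rho+o(1)$, and $\rho$ was arbitrary. □

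## 7 On the open cases

Our results do not cover a fixed number of rows, or a number of columns that is superpolynomial in $m$. The index attaining the maximum in (1) grows without bound as $\ln k/\ln m\to\infty$, so cores of bounded size cannot be expected to suffice there. We have also not determined a limit distribution for $z/\varepsilon^*$, or the effect of other distributions of the entries.

Theorem 2 makes no claim about worst-case complexity. The degree of its time bound is large, and it would be useful to replace the enumeration of cores by a faster search.

## 8 Conclusions

For random uniform matrices with many rows and at most polynomially many columns, we have found the order of the best possible uniformity of the column ranges. It is decided by a bounded number of columns holding the most extreme entries. This number increases by two each time $\ln k/\ln m$ passes one of the breakpoints $\kappa_i$. For the same reason, $min(\delta,\Delta)$ can be solved exactly in polynomial time on almost all such matrices.

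## References

[1] B. Bollobás, T. I. Fenner, A. M. Frieze. An algorithm for finding Hamilton paths and cycles in random graphs, *Combinatorica*, 7, 327–341, 1987.

[2] E. G. Coffman, M. Yannakakis. Permuting elements within columns of a matrix in order to minimize maximum row sum, *Mathematics of Operations Research*, 9, 384–390, 1984.

[3] P. Dell'Olmo, P. Hansen, S. Pallottino, G. Storchi. On uniform k-partition problems, Technical Report TR-01-07, Università di Pisa, 2001; *Discrete Applied Mathematics*, 150, 121–139, 2005.

[4] U.-U. Haus. Bounding stochastic dependence, complete mixability of matrices, and multidimensional bottleneck assignment problems, arXiv:1407.6475, 2014.

[5] D. S. Hochbaum. Algorithms and complexity of range clustering, *Networks*, doi:10.1002/net.21854, 2018.

[6] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*, Wiley, 2000.

[7] R. Kaas, J. M. Buhrman. Mean, median and mode in binomial distributions, *Statistica Neerlandica*, 34, 13–18, 1980.

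[8] N. Karmarkar, R. M. Karp, G. S. Lueker, A. M. Odlyzko. Probabilistic analysis of optimum partitioning, *Journal of Applied Probability*, 23, 626–645, 1986.

[9] S. Martello, W. R. Pulleyblank, P. Toth, D. de Werra. Balanced optimization problems, *Operations Research Letters*, 3, 275–278, 1984.
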